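# The Price of Exact Propriety: Limits of Aligning Ensemble Scores with Downstream Value

Claude

*Autonomous unpublished manuscript*

## Abstract

Evaluation alignment seeks a score that is proper, is computed from forecast samples, and agrees with the value of a downstream decision. We show that these requirements conflict in high dimension. We study tasks with linear profit, whose actions and outcomes lie in the Euclidean unit ball of $\mathbb R^d$. For such tasks, $O(\varepsilon^{-2})$ samples give an $\varepsilon$-optimal decision in every dimension. Nevertheless, whenever $d\ge CM^{16}$, we construct a task and two calibrated forecasters of the same outcome that are ranked in the wrong order by **every** nontrivial, exactly proper score based on $M$ independent samples. The gaps in profit and in normalized score are absolute constants. Conversely, $O(\sqrt d/\varepsilon^3)$ samples suffice for a strictly proper score aligned with any such task to within $\varepsilon$. At a small fixed accuracy, the worst-case ensemble size therefore grows polynomially with $d$. The exponent lies between $1/16$ and $1/2$, and it equals $1/2$ for the mean-plus-kernel design that we use.

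## 1 Introduction

A probabilistic forecast is useful to the extent that it improves decisions. Shahroudi, Komisarenko and Kull [1] propose to tune a proper scoring rule until it reproduces downstream value, and they represent forecasts by samples. Their programme thus asks for a score that is proper, aligned and sample-based. If the whole predictive distribution is available, the first two properties are compatible, because the profit of a Bayes action is a proper score [2]. With finitely many samples this argument fails.

Consider a bet on tomorrow's weather, placed according to the majority of $M$ ensemble members. Suppose that rain has probability $0.6$. An honest ensemble sometimes has a dry majority, so a forecaster whose members always predict rain earns more on average. Evaluation by plug-in profit rewards this distortion for every $M$. Scores that never reward a distortion of the sampling distribution are called *fair* [3].

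This raises two questions about a given task:

1. Does some fair score agree with the task about which of two forecasters is better?
2. Does such a score need more members than the decision itself?

Earlier work approaches these questions from several sides. The model in [1] learns a threshold-weighted continuous ranked probability score (CRPS), and perfect alignment is proved within a family of weighted integral scores. Schneider et al. [4] determine whether common metrics agree with specified families of decisions. Raeth and Ludwig [5] train generative models on a plug-in decision loss combined with the energy score, which is only approximately proper for finite ensembles. Frongillo, Kimpara and Waggoner [6] show that, on finite outcome spaces, the proper scores obtainable from a fixed number of samples are the polynomial ones.

The questions therefore concern approximation by convex polynomials. Jackson-type theorems for this problem have constants that depend on the number of variables [7], which here is the number of outcomes. Nemirovskii and Semenov [8] showed that polynomial approximation can fail on a Hilbert ball. Our obstruction is different: the value functions below *are* approximable by polynomials in the forecast, with degree independent of the dimension. Only the requirement of convexity prevents it. To our knowledge, no separation of this kind was known.

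We answer both questions for linear tasks on the Euclidean ball. These tasks are learnable at dimension-free rates, even online [9]. Our contributions are the following.

1. For $d\ge CM^{16}$, we construct a task and one pair of calibrated forecasters that all nontrivial fair $M$-member scores misrank (Theorem 1). The pair is fixed before the score is chosen, so learning the score cannot help.
2. We construct a strictly fair, $\varepsilon$-aligned score with $O(\sqrt d/\varepsilon^3)$ members for every such task (Theorem 3).
3. We show that $\sqrt d$ is optimal for this design up to a logarithmic factor (Proposition 4), and that no infinite-dimensional norm avoids the obstruction (Corollary 5).

Section 2 fixes the definitions. Section 3 gives the lower bound, Section 4 the construction, and Section 5 concludes. Two proofs are placed in the Appendix.

## 2 Preliminaries

Larger scores are better throughout. The letter $C$ denotes absolute constants that may change between occurrences, and $B^d$ is the Euclidean unit ball.

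***Downstream task.*** A linear task has an outcome set $\mathcal Y\subseteq B^d$, a compact action set $\mathcal A\subseteq B^d$, and profit $\langle a,y\rangle$. If a distribution $P$ has mean $\mu$, its value is
$$V(P)=\varphi(\mu),\qquad \varphi(z)=\max_{a\in\mathcal A}\langle a,z\rangle .$$

***Sample-based prediction.*** A forecast $P$ is presented as an ensemble $x=(x_1,\dots,x_M)$ of independent draws, with mean $\bar x$. Since $\mathbb E|\bar x-\mu|\le M^{-1/2}$, the action that is optimal for $\bar x$ has expected profit at least $V(P)-2/\sqrt M$ under $P$.

***Fair score.*** An $M$-member score is a real function $s(x,y)$, bounded and measurable if $\mathcal Y$ is infinite. Let $S(P,Q)$ be its expectation when $x\sim P^{\otimes M}$ and, independently, $y\sim Q$. The score is *fair* if
$$S(P,Q)\le S(Q,Q)\quad\text{for all }P,Q.$$
It is *strictly fair* if equality forces $P=Q$, and *trivial* if $S(P,Q)$ does not depend on $P$. Put $g(P)=S(P,P)$. For a fair score, $g(P)=\max_{P'}S(P',P)$ is convex. If $\mathcal Y$ is finite, $g$ is also a polynomial of degree at most $M+1$.

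***Calibrated forecaster.*** This is a random distribution $P$ such that the outcome $Y$ has conditional law $P$ given $P$. Its mean upstream and downstream scores are
$$\bar s^u=\mathbb E\,g(P),\qquad \bar s^d=\mathbb E\,V(P).$$

For the rest of this section, let $\mathcal Y$ be finite and let $U$ be uniform on it. Call a random distribution *centered* if its mean is $U$. Every centered distribution is a calibrated forecaster of an outcome $Y\sim U$. Several of them can forecast the same $Y$, by being drawn independently given $Y$.

***Skill.*** For a fair score, put
$$g_0(P)=g(P)-S(U,P),\qquad \Delta=\mathbb E_{Y\sim U}\,g_0(\delta_Y).$$
The polynomial $g_0$ is convex and nonnegative, and $g_0(U)=0$. Convexity gives $g_0(P)\le\sum_yP(y)g_0(\delta_y)$. Hence
$$0\le \mathbb E\,g_0(P)\le\Delta\qquad\text{for every centered }P. \tag{1}$$

A nontrivial score has $\Delta>0$. Indeed, $\Delta=0$ implies $g_0=0$. The affine function $S(U,\cdot)-S(P,\cdot)$ is then nonnegative and vanishes at $P$. It vanishes identically when $P$ has full support, and hence for all $P$ by continuity.

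The *skill* of a centered forecaster is
$$\frac{\mathbb E\,g_0(P)}{\Delta}=\frac{\bar s^u-g(U)}{\Delta}.$$
It equals $0$ for the constant forecast $U$ and $1$ for the perfect forecast $\delta_Y$.

## 3 Limits of Evaluation Alignment

If all proper scores prefer one calibrated forecaster to another, then so does every decision maker [10, 11]. For fair scores of a given ensemble size, this principle fails by a constant margin.

**Theorem 1.** *There is an absolute constant $C$ with the following property. For all $M\ge1$ and $d\ge CM^{16}$, there are a linear task in dimension $d$, with finitely many outcomes and actions, and calibrated forecasters $P^{\rm hi},P^{\rm lo}$ of the same uniform outcome, such that:*

1. *$\bar s^d(P^{\rm hi})\ge \bar s^d(P^{\rm lo})+1/100$;*
2. *every nontrivial fair $M$-member score satisfies $\operatorname{skill}(P^{\rm lo})\ge\operatorname{skill}(P^{\rm hi})+1/200$.*

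*In particular, every fair $M$-member score has $\sup_P|g(P)-V(P)|\ge1/200$.*

No continuity, symmetry or normalization of the score is assumed, and it may depend on the task and on both forecasters. The finitely many outcomes can be relabeled by real numbers. The theorem then covers every threshold-weighted CRPS and every kernel score, since these have fair two-member versions. By contrast, the unfair plug-in profit ranks the pair correctly once $M\ge10^6$, whatever the dimension.

The proof uses a family of forecasters on the cube $\{\pm1\}^D$, which we identify with its copy scaled by $D^{-1/2}$. Let $Z,W$ be independent standard Gaussian vectors in $\mathbb R^D$. For $\rho\in(0,1)^D$, let $P_{\rho,Z}$ be the conditional law, given $Z$, of
$$Y_i=\operatorname{sign}\big(\sqrt{\rho_i}\,Z_i+\sqrt{1-\rho_i}\,W_i\big),\qquad i=1,\dots,D.$$
This forecaster is centered, and $\rho_i$ measures how well it knows coordinate $i$. The main step is that a fair score must depend smoothly on $\rho$, with bounds independent of $D$.

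**Proposition 2.** *Let $n\ge10$. Let $g_0$ be a nonnegative convex polynomial of degree at most $n$ on the distributions over $\{\pm1\}^D$. Put $\Delta=\mathbb E_{Y\sim U}g_0(\delta_Y)$ and $J(\rho)=\mathbb E\,g_0(P_{\rho,Z})$. Then $J$ is smooth, and*
$$\big|\mathrm d^jJ(\rho)[v_1,\dots,v_j]\big|\le Cn^{16}\Delta$$
*for $1\le j\le4$, $\rho\in[1/4,3/4]^D$ and $v_1,\dots,v_j\in[-1,1]^D$.*

The proof is in Appendix A.1. We now choose two laws for $\rho$ that smooth functions cannot separate but a linear task can.

**Proof of Theorem 1.** Let $m$ be the largest power of two with $2m\le d$. Use $D=2m$ coordinates, indexed by $(i,+)$ and $(i,-)$ for $i\le m$, and set the others to zero. Let $H$ be an $m\times m$ Hadamard matrix, so its entries are $\pm1$ and $H/\sqrt m$ is orthogonal. Put $p=10^{-6}$.

*Step 1: two forecasters.* Let $\zeta^0\in\mathbb R^m$ have independent standard Gaussian entries. Let $\zeta^1$ have independent entries equal to each of $\pm p^{-1/2}$ with probability $p/2$, and zero otherwise. The two entry laws have the same first three moments. For $b=0,1$, define
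$$u^b=\frac{H\zeta^b}{\sqrt m},\qquad \rho_{i,\pm}(u)=\sin^2\Big(\frac\pi4\pm\frac{\pi}{12}\tanh u_i\Big),\qquad P^b=P_{\rho(u^b),Z},$$
with $Z$ independent of $\zeta^b$. All entries of $\rho(u)$ lie in $[1/4,3/4]$, and both forecasters are centered.

*Step 2: fair scores barely separate them.* Fix a fair score and apply Proposition 2 with $n=M+9$. Let $f(u)=J(\rho(u))$, so that $\mathbb E g_0(P^b)=\mathbb E f(u^b)$. For $h\in\{\pm1\}^m$, the first four derivatives of $t\mapsto\rho(u+th)$ have supremum norm at most $C$. The chain rule gives
$$\Big|\frac{d^4}{dt^4}f(u+th)\Big|\le CM^{16}\Delta\qquad\text{for all }u,t.$$

We use Lindeberg's replacement method (see [12]). Write $u^b=\sum_l\zeta^b_lh_l/\sqrt m$, where the $h_l$ are the columns of $H$. Replace $\zeta^1_l$ by $\zeta^0_l$ one index at a time, and expand $f$ to third order in that variable. The polynomial terms have equal expectations. The remainders contribute at most $CM^{16}\Delta\,(p^{-1}+3)/m^2$. Summing over $l$ yields
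$$\big|\mathbb E g_0(P^1)-\mathbb E g_0(P^0)\big|\le \frac{CM^{16}}m\,\Delta\le\frac{\Delta}{200}, \tag{2}$$
provided the constant in the theorem is large enough.

*Step 3: a task separates them.* Let $\mathcal C\subseteq\{\pm1\}^m$ consist of the vectors $\operatorname{sign}(H\zeta)$, where $\zeta\in\{0,\pm1\}^m$ has at most $2pm$ nonzero entries and $\operatorname{sign}(0)=1$. Then
$$|\mathcal C|\le\sum_{j\le2pm}\binom mj2^j\le(e/p)^{2pm}.$$
An action chooses $c\in\mathcal C$ and puts an entry $\pm m^{-1/2}$, with freely chosen sign, on each coordinate $(i,c_i)$. Its other entries are zero, so it is a unit vector. One may think of taking a long or short position in one asset from each pair, subject to a constraint on the selection.

Let $\mu_{i,\pm}$ be the means of the unscaled coordinates under $P$, and put $R_i=|\mu_{i,+}|-|\mu_{i,-}|$. Optimizing the signs gives
$$\sqrt2\,V(P)=\frac1{2m}\sum_i\big(|\mu_{i,+}|+|\mu_{i,-}|\big)+\frac1{2m}\max_{c\in\mathcal C}\sum_ic_iR_i. \tag{3}$$
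Under $P_{\rho(u),Z}$, the mean $\mu_{i,\pm}$ has the sign of $Z_{i,\pm}$. The arcsine formula for the correlation of Gaussian signs therefore gives
$$\mathbb E\big[\,|\mu_{i,\pm}|\ \big|\ u\big]=\frac2\pi\arcsin\sqrt{\rho_{i,\pm}(u)}=\frac12\pm\frac{\tanh u_i}6 .$$
Thus the first term of (3) has expectation $1/2$ for both forecasters, and $\mathbb E[R_i\mid u]=\frac13\tanh u_i$.

For $P^0$, the entries of $u^0$ are independent standard Gaussians. The $R_i$ are then independent, have mean zero, and lie in $[-1,1]$. By Hoeffding's lemma, the second term of (3) has expectation at most
$$\frac{\sqrt{2m\log|\mathcal C|}}{2m}\le\sqrt{p\log(e/p)}<\frac1{120}.$$

For $P^1$, we have $\operatorname{sign}(u^1)\in\mathcal C$ with probability tending to one as $m\to\infty$. Also, $|\sum_ic_iR_i|\le m$ for every sign vector $c$. The entries of $u^1$ have a common law, which tends to that of a standard Gaussian $G$. The second term of (3) therefore has expectation at least $\frac16\mathbb E|\tanh G|-o(1)$. This exceeds $1/24$ once $m$ exceeds an absolute constant, because
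$$\mathbb E|\tanh G|\ge\tanh(1/2)\Pr(|G|\ge1/2)>0.28 .$$
We conclude that
$$\sqrt2\,\big(\mathbb EV(P^1)-\mathbb EV(P^0)\big)\ge 1/30. \tag{4}$$

*Step 4: turning the near tie into a reversal.* Let $P^{\rm hi}$ issue $P^1$ with probability $0.99$, and $U$ otherwise. Let $P^{\rm lo}$ issue $P^0$ with probability $0.99$, and $\delta_Y$ otherwise. Both are centered. By (2),
$$\mathbb Eg_0(P^{\rm lo})-\mathbb Eg_0(P^{\rm hi})\ge\frac\Delta{100}-\frac\Delta{200}=\frac\Delta{200}.$$
Since $V(U)=0$ and $V(\delta_y)=1/\sqrt2$, inequality (4) gives
$$\bar s^d(P^{\rm hi})-\bar s^d(P^{\rm lo})\ge\frac{0.99/30-0.01}{\sqrt2}>\frac1{100}.$$
Finally, $\sup_P|g(P)-V(P)|<1/200$ would make the score strictly prefer $P^{\rm hi}$. No fair score, trivial or not, does so. ∎

## 4 Fair Alignment Model

A polynomial number of members also suffices. Let $\mathcal Y=B^d$, let $Z$ be standard Gaussian in $\mathbb R^d$, and put
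$$\gamma=\max\{1,\mathbb E\varphi(Z)\}\le\sqrt d .$$
Here $\mathbb E\varphi(Z)$ is the Gaussian width of the action set. A point of $\operatorname{conv}\mathcal A$ represents a randomized action.

**Theorem 3.** *Let $0<\varepsilon\le1$ and $M\ge\gamma\,(20/\varepsilon)^3$. There is a strictly fair $M$-member score $s$ such that:*

1. *for every ensemble $x$, some $a_x\in\operatorname{conv}\mathcal A$ satisfies*
$$\langle a_x,\bar x\rangle\ge\varphi(\bar x)-\varepsilon\quad\text{and}\quad|s(x,y)-\langle a_x,y\rangle|\le\varepsilon\ \text{ for all }y;$$
2. *$|g(P)-V(P)|\le\varepsilon$ for every $P$.*

The first property is alignment on each instance, and requires no calibration. The second implies that calibrated forecasters are ranked correctly whenever their values differ by more than $2\varepsilon$.

### 4.1 Construction

Put $\eta=\varepsilon/20$ and $\sigma=\eta/\gamma$. We smooth $\varphi$ by a Moreau envelope followed by Gaussian convolution:
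$$\varphi_\eta(z)=\max_{a\in\operatorname{conv}\mathcal A}\Big(\langle a,z\rangle-\frac\eta2|a|^2\Big),\qquad\psi(z)=\mathbb E\,\varphi_\eta(z+\sigma Z+\sigma Z'),$$
where $Z'$ is an independent copy of $Z$.

The map $P\mapsto\mathbb E\psi(\bar x)$ need not be convex, since multivariate Bernstein operators do not preserve convexity [13]. Adding a small convex term is a classical repair (see [7]). We show that an exponential kernel is enough. Define
$$\Phi(x)=M\psi(\bar x)+\frac{4\eta}M\sum_{i<j}e^{\langle x_i,x_j\rangle},$$
$$s(x,y)=\frac{\Phi(x)}M+\frac1M\sum_{i=1}^M\big(\Phi(x^{i\to y})-\Phi(x)\big),$$
where $x^{i\to y}$ is $x$ with its $i$th member replaced by $y$.

**Proof of Theorem 3.** The gradient $\nabla\varphi_\eta(z)$ is the projection of $z/\eta$ onto $\operatorname{conv}\mathcal A$. Hence $0\preceq\nabla^2\varphi_\eta\preceq I/\eta$ almost everywhere. The same Hessian bounds hold for $\psi$, and $\nabla\psi\in\operatorname{conv}\mathcal A$. Jensen's inequality and subadditivity of $\varphi$ give
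$$\varphi-\eta/2\le\psi\le\varphi+\sqrt2\,\eta. \tag{5}$$

*Step 1: curvature.* Let $h$ be a finite signed measure on $B^d$ of total mass zero. Put
$$k_j=\iint\langle y,y'\rangle^j\,dh\,dh=\Big\|\int y^{\otimes j}dh\Big\|^2,\qquad\mathcal E=\sum_{j\ge1}\frac{k_j}{j!}=\iint e^{\langle y,y'\rangle}dh\,dh.$$
Moments determine measures on the ball, so $\mathcal E>0$ unless $h=0$.

Fix $z$ and let $T=\iint\psi(z+(y+y')/M)\,dh\,dh$. Functions of only one of $y,y'$ integrate to zero, so
$$M^2T=\iint\int_0^1\!\!\int_0^1\Big\langle y,\nabla^2\psi\Big(z+\frac{ty+t'y'}M\Big)y'\Big\rangle\,dt\,dt'\,dh\,dh .$$
Put $\tau=1/(M\sigma)\le\eta^2$, and let $L_v(Z)=\exp(\langle v,Z\rangle-|v|^2/2)$ be the likelihood ratio of a Gaussian shift by $v$. Absorb the shift $ty/M$ into $\sigma Z$ and the shift $t'y'/M$ into $\sigma Z'$. This gives
$$M^2T=\mathbb E\big\langle b+R(Z),\,G\,(b+R(Z'))\big\rangle,$$
where
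$$G=\nabla^2\varphi_\eta(z+\sigma Z+\sigma Z'),\qquad b=\int y\,dh,\qquad R(Z)=\int y\int_0^1\big(L_{t\tau y}(Z)-1\big)\,dt\,dh .$$
We have $|b|^2=k_1\le\mathcal E$. The identity $\mathbb E[(L_v-1)(L_{v'}-1)]=e^{\langle v,v'\rangle}-1$ yields
$$\mathbb E|R(Z)|^2=\sum_{j\ge1}\frac{\tau^{2j}k_{j+1}}{j!\,(j+1)^2}\le\tau^2\mathcal E .$$
Drop the nonnegative term $\langle b,Gb\rangle$ and apply Cauchy–Schwarz to the others. Then
$$M^2T\ge-(2\tau+\tau^2)\mathcal E/\eta\ge-3\eta\mathcal E.$$
Consequently, for all $x_3,\dots,x_M$,
$$\iint\Phi(y,y',x_3,\dots,x_M)\,dh\,dh\ge\frac{(-3\eta+4\eta)\,\mathcal E}M=\frac{\eta\,\mathcal E}M. \tag{6}$$

*Step 2: fairness.* For $P\ne Q$, let $F(t)$ be the expectation of $\Phi/M$ when the members are drawn from $(1-t)P+tQ$. Symmetry of $\Phi$ gives $S(P,Q)=F(0)+F'(0)$ and $S(Q,Q)=F(1)$. Applying (6) with $h=Q-P$ shows that $F''>0$ on $[0,1]$. Hence $S(P,Q)<S(Q,Q)$.

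*Step 3: alignment.* Take $a_x=\nabla\psi(\bar x)$. By (5) and convexity,
$$-\eta/2\le\psi(\bar x)-\langle a_x,\bar x\rangle\le\psi(0)\le\sqrt2\,\eta .$$
In particular, $\langle a_x,\bar x\rangle\ge\varphi(\bar x)-2\eta$. By Taylor's formula, the first term of $\Phi$ contributes $\psi(\bar x)+\langle a_x,y-\bar x\rangle$ to $s$, up to an error of $2/(\eta M)\le\eta$. The kernel term contributes at most $6e\eta$ in absolute value. Therefore
$$|s(x,y)-\langle a_x,y\rangle|\le(\sqrt2+1+6e)\eta<\varepsilon .$$
Finally, $g(P)=\mathbb E\Phi/M$, so $|g(P)-V(P)|\le\sqrt2\eta+M^{-1/2}+2e\eta<\varepsilon$. ∎

### 4.2 Evaluating the Ensemble Size

For $\varepsilon\le1/3$, our score has the *mean-plus-kernel* form
$$g(P)=\mathbb E\,\psi(\bar x)+\mathbb E\,k(x_1,x_2),\qquad\sup_{B^d}|\psi-\varphi|\le\tfrac1{40}, \tag{7}$$
where $k$ is a positive semidefinite kernel with $|k|\le1$. No other choice of $\psi$ and $k$ improves the exponent.

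**Proposition 4.** *For $M\ge4$ and $d\ge CM^2\log M$, there is a linear task on $B^d$ for which no convex $g$ has the form (7) with such a kernel $k$.*

The proof is in Appendix A.1. Nor can the dependence on dimension be removed by changing the norm.

**Corollary 5.** *Let $X$ be a real normed space. Consider the tasks with finitely many outcomes in the unit ball of $X$, finitely many actions in the dual unit ball, and profit $a(y)$. The following are equivalent:*

1. *for every $\varepsilon>0$ there is an $M$ such that each task has a fair $M$-member score with $\sup_P|g(P)-V(P)|\le\varepsilon$;*
2. *$X$ is finite-dimensional.*

**Proof.** In finite dimension, apply Theorem 3 after rescaling, using equivalence of norms. In infinite dimension, Dvoretzky's theorem [14] gives, for every $d$, a linear map $T:\mathbb R^d\to X$ with $|y|/2\le\|Ty\|\le|y|$. Each functional $Ty\mapsto\langle a,y\rangle/2$ with $|a|\le1$ extends to $X$ with norm at most one. Thus every task of Theorem 1 occurs in $X$ with its profits halved, and statement 1 fails for $\varepsilon<1/400$. ∎

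## 5 Conclusion

An ensemble can be large enough to support a nearly optimal decision and still be too small for any fair score to recognize the better forecaster. For linear tasks in dimension $d$, at any fixed accuracy below $1/200$, the worst-case ensemble size for fair alignment lies between constant multiples of $d^{1/16}$ and $d^{1/2}$. Without fairness it is bounded independently of $d$. Below the lower threshold, no architecture or amount of training data can repair the ranking while keeping the score exactly fair.

The results have limits. We have not determined the exponent for unrestricted fair scores, and the constant in Theorem 1 is too large to give numerical guidance. The lower bound concerns a worst-case task, exact fairness and a fixed number of independent members. The score of Theorem 3 requires projections and Gaussian integration, and we make no claim about its computational cost. The exact exponent and the trade-off with approximate fairness remain open.

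## Appendix

### A.1 Proofs

#### Proof of Proposition 2

Changing $\rho$ changes the correlation of every pair of ensemble members. Convexity makes the dependence on any one pair analytic, as in Schoenberg's theory of positive definite kernels [15]. We then pass from separate to joint smoothness by a standard Fourier argument.

By homogenization, write $g_0(P)=\kappa(P^n)$, where $\kappa$ is a symmetric $n$-linear form and $P^n$ denotes $n$ equal arguments. By polarization, it suffices to treat $v_1=\dots=v_j=v$. Fix $\rho$ and $v$.

*Step 1: fixing a few arguments has polynomial cost.* We claim that for $1\le r\le N$ there is a signed measure $\omega_{N,r}$ on probability vectors $\lambda=(\lambda_0,\dots,\lambda_r)$, of total variation at most $(3N)^r$, such that
$$q(R_1,\dots,R_r,P^{N-r})=\int q\Big(\big(\lambda_0P+\textstyle\sum_{i\ge1}\lambda_iR_i\big)^N\Big)\,d\omega_{N,r}(\lambda) \tag{8}$$
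for all symmetric $N$-linear forms $q$ and all distributions $P,R_1,\dots,R_r$.

For $r=1$, let $f(t)=q(((1-t)P+tR_1)^N)$. The left side of (8) equals $f(0)+f'(0)/N$. Markov's inequality [16] states that $\max_{[0,1]}|f'|\le2N^2\max_{[0,1]}|f|$ for polynomials of degree at most $N$. The functional $f\mapsto f(0)+f'(0)/N$ therefore has norm at most $3N$. The Hahn–Banach and Riesz theorems represent it by a measure of that norm.

For larger $r$, apply the case $(N-1,r-1)$ to $q(R_1,\cdot)$, and then the case $(N,1)$ inside the integral. This proves the claim.

Fixed convex combinations of centered distributions are centered. Since $g_0\ge0$, equations (1) and (8) give
$$\mathbb E\,\big|\kappa(R_1,\dots,R_r,Q^{n-r})\big|\le(3n)^r\Delta \tag{9}$$
for centered $R_1,\dots,R_r,Q$ with any joint law.

*Step 2: convexity gives a Gram matrix.* Put
$$K_Q(y,y')=\kappa(\delta_y-Q,\ \delta_{y'}-Q,\ Q^{n-2}).$$
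The second derivative of $g_0$ at $Q$, in a direction $h$ of mass zero, is $n(n-1)\kappa(h,h,Q^{n-2})$. Hence $K_Q$ is positive semidefinite for interior $Q$, and for all $Q$ by continuity. If $Q$ is centered and $Y$ is uniform, with any joint law, then expanding and using (9) gives
$$\mathbb E\,K_Q(Y,Y)\le(9n^2+6n+1)\Delta\le16n^2\Delta. \tag{10}$$

*Step 3: one parameter for each pair.* Let $t=(t_{pq})_{p<q\le n}$ be small. Take centered jointly Gaussian vectors $X_1,\dots,X_n\in\mathbb R^D$, independent across coordinates $i$, with unit variances and
$$\operatorname{Cov}(X_{p,i},X_{q,i})=\rho_i+t_{pq}v_i .$$
Each $Y_p=\operatorname{sign}X_p$ is uniform on the cube. The function
$$\widetilde F(t)=\mathbb E\,\kappa(\delta_{Y_1},\dots,\delta_{Y_n})$$
is a finite linear combination of orthant probabilities of a nondegenerate Gaussian, so it is smooth near zero. Moreover, $J(\rho+\theta v)=\widetilde F(\theta,\dots,\theta)$. The same representation shows that $J$ is smooth.

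Thus $\mathrm d^jJ(\rho)[v,\dots,v]$ is a sum of $\binom n2^j\le n^8$ partial derivatives of $\widetilde F$ at zero, each of order $j\le4$. Each involves at most eight members. By symmetry, we may take these members to be among the first eight.

Let $F$ be the function of the $28$ variables $t_{pq}$ with $p<q\le8$, obtained by setting the other variables to zero. Put $L=(3n)^8\Delta$. It remains to show that the derivatives of $F$ at zero, up to order four, are at most $CL$.

Restrict the variables to $[-1/100,1/100]$. We may write $X_{p,i}=\sqrt{\rho_i}Z_i+N_{p,i}$, with $N$ independent of $Z$. For each $i$, the variables $N_{p,i}$ have variances $1-\rho_i$ and covariances $t_{pq}v_i$. Given $Z$, members $9,\dots,n$ are independent of one another and of the first eight, with law $P=P_{\rho,Z}$. Therefore
$$F(t)=\mathbb E\,\kappa(\delta_{Y_1},\dots,\delta_{Y_8},P^{n-8}),$$
and $|F|\le L$ by (9).

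*Step 4: dependence on a single pair.* Fix all variables except $t_{12}$. Apply (8) to the form $\kappa(\delta_{Y_1},\delta_{Y_2},\cdot)$:
$$F(t)=\int\mathbb E\,\kappa(\delta_{Y_1},\delta_{Y_2},Q_\lambda^{n-2})\,d\omega_{n-2,6}(\lambda),\qquad Q_\lambda=\lambda_0P+\sum_{r=1}^6\lambda_r\delta_{Y_{r+2}}.$$
Each $Q=Q_\lambda$ is centered. The quantity inside the expectation differs from $K_Q(Y_1,Y_2)$ by terms involving at most one of $Y_1,Y_2$. Their expectations do not depend on $t_{12}$.

Decompose $N_p=N'_p+W_p/\sqrt8$ for $p\le8$, with $N'$ and $W$ independent Gaussian families. Each $W_p$ is standard Gaussian. The only correlations within $W$ are $8t_{12}v_i$, between $W_{1,i}$ and $W_{2,i}$. This is possible because the covariance matrix left for $N'$ in coordinate $i$ has diagonal $7/8-\rho_i\ge1/8$ and absolute off-diagonal row sums at most $7/100$.

Condition on $(Z,N',W_3,\dots,W_8)$, whose law does not depend on $t_{12}$. This fixes $Q$. By Step 2,
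$$K_Q(Y_1,Y_2)=\langle f_1(W_1),f_2(W_2)\rangle,\qquad|f_p(W_p)|^2=K_Q(Y_p,Y_p),$$
for vector-valued functions $f_1,f_2$ that do not depend on $t_{12}$. Let $\hat f_p(\alpha)$, $\alpha\in\mathbb N_0^D$, be their coefficients in the orthonormal Hermite basis. Mehler's identity [17] states that
$$\mathbb E\langle f_1(W_1),f_2(W_2)\rangle=\sum_\alpha(8t_{12})^{|\alpha|}v^\alpha\langle\hat f_1(\alpha),\hat f_2(\alpha)\rangle .$$
Here $|v^\alpha|\le1$. Parseval's identity gives
$$\sum_\alpha\big|\langle\hat f_1(\alpha),\hat f_2(\alpha)\rangle\big|\le\tfrac12\big(\|f_1\|_2^2+\|f_2\|_2^2\big).$$
By (10), the right side has expectation at most $16n^2\Delta$. Removing the conditioning and integrating over $\lambda$, we obtain
$$F(t)=\text{const}+\sum_{r\ge0}c_r(8t_{12})^r,\qquad\sum_r|c_r|\le16n^2(3n)^6\Delta\le2L .$$
Since $|8t_{12}|\le0.08$, all derivatives in $t_{12}$ up to order $40$ are at most $CL$. The same holds for each of the $28$ variables, uniformly in the others.

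*Step 5: mixed derivatives.* Fix a smooth function $\chi$ that equals one near zero and has compact support in $(-1/100,1/100)^{28}$. The function $\chi F$ and its pure partial derivatives of order $40$ are bounded by $CL$. Integration by parts in the coordinate of largest frequency gives
$$\big|\widehat{\chi F}(\xi)\big|\le CL\,(1+|\xi|)^{-40}.$$
Since $40>28+4$, Fourier inversion bounds every derivative of $F$ at zero, up to order four, by $CL$. Step 3 now gives the bound $Cn^8L\le Cn^{16}\Delta$. ∎

#### Proof of Proposition 4

We use the factorization-norm discrepancy argument from communication complexity [18].

*Step 1: the task.* Let $N$ be the least power of two exceeding $C_1M^4$, for a large absolute constant $C_1$. Random sign vectors provide unit vectors $u_1,\dots,u_N\in\mathbb R^r$, with $r\le C\log N$, whose pairwise inner products are at most $1/2$. Let $H$ be the Sylvester–Hadamard matrix of order $N$, and put $E_\pm=\{(i,j):H_{ij}=\pm1\}$. These sets have $(N^2\pm N)/2$ elements.

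Put $T=\lfloor M^2/8\rfloor$, and let $\mathcal Z_\pm\subset\mathbb R^{2rT}$ consist of the vectors
$$\frac1M\,(u_{i_1},u_{j_1},\dots,u_{i_T},u_{j_T}),\qquad(i_l,j_l)\in E_\pm\text{ for all }l .$$
The dimension $2rT$ is $O(M^2\log M)$. All these vectors have norm $\ell=\sqrt{2T}/M\in[1/3,1/2]$. Take $\mathcal A=\mathcal Z_+/\ell$, so that $\varphi=\ell$ on $\mathcal Z_+$. A pair in $E_+$ and a pair in $E_-$ differ in at least one index, so $\varphi\le3\ell/4$ on $\mathcal Z_-$.

Suppose that a convex $g$ has the form (7). Then the average of $\psi$ over $\mathcal Z_+$ exceeds its average over $\mathcal Z_-$ by at least $1/12-2/40=1/30$.

*Step 2: a factorization.* Fix $|z|\le1/2$ and put $z_0=Mz/(M-2)\in B^d$. Restrict $g$ to distributions on any finite subset of $B^d$ containing $0$ and $z_0$. Its Hessian at $\delta_{z_0}$ is nonnegative on vectors of mass zero, by continuity from the interior. Up to the factor $M(M-1)$, this Hessian is
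$$K(y,y')=\psi\Big(z+\frac{y+y'}M\Big)+\frac{2k(y,y')}{M(M-1)} .$$
Thus $K(y,y')-K(y,0)-K(0,y')+K(0,0)$ is a Gram matrix with bounded entries. So is $k$. It follows that
$$\psi\big(z+(y+y')/M\big)=\langle f(y),f'(y')\rangle$$
on the finite set, for vectors $f(y),f'(y')$ of norm at most $C$.

*Step 3: replacement.* For vectors $f_i,f'_j$ of norm at most $C$, the identity $\|H\|_{\rm op}=\sqrt N$ gives
$$\Big|\sum_{i,j}H_{ij}\langle f_i,f'_j\rangle\Big|\le CN^{3/2}.$$
The averages of $\langle f_i,f'_j\rangle$ over $E_+$ and $E_-$ therefore differ by at most $C/\sqrt N$.

Pass from the uniform law on $\mathcal Z_+$ to the uniform law on $\mathcal Z_-$ one pair $(i_l,j_l)$ at a time. At each stage, apply Step 2 with $z$ equal to the contribution of the other pairs, and with $y,y'$ equal to $u_{i_l},u_{j_l}$ placed in their blocks. The average of $\psi$ changes in total by at most $CT/\sqrt N$. This is less than $1/30$ when $C_1$ is large, contradicting Step 1. ∎
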